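\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tu}{\tilde u}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The exact error of semidefinite programming relaxations for MAXCUT-based clustering}
\author{Claude}
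\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two semidefinite relaxations of MAX CUT, SDP1 and BalancedSDP, which partition $n$ points drawn from two populations in $\R^p$. Zhou proved that their $\ell_1$ error decays exponentially in the signal-to-noise ratio (SNR), with an unspecified constant in the exponent. That result needs a large SNR and, for SDP1, covariance matrices with close traces. We determine the limit of this error, through a Gaussian variational problem, at every SNR and for unequal cluster sizes, covariances and traces. The result covers sub-gaussian noise with arbitrary covariances of effective rank much larger than $n$. It also covers Gaussian noise in any dimension, when the covariances commute and have boundedly many distinct eigenvalues. The limit is a single number under a mild high-dimensionality condition, and is confined to a specified interval otherwise. We deduce the exact error exponent of both programs and the sharp form of the trace condition, which is needed by SDP1 even for balanced clusters. In high dimensions we also obtain the recovery threshold in closed form.
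\end{abstract}

\section{Introduction}
Suppose that $n$ individuals come from two populations $\mathcal C_1,\mathcal C_2$ of sizes $n_1,n_2$. We record $p$ features of each, such as genetic markers, and wish to recover the population of origin. The rows of the data matrix $X\in\R^{n\times p}$ are independent. A row from $\mathcal C_c$ has mean $\mu^{(c)}$ and covariance $\Sigma_c$. Write
\[
\theta=\mu^{(1)}-\mu^{(2)},\qquad \Delta^2=|\theta|^2=p\gamma,\qquad V_c=\tr\Sigma_c,\qquad \sigma_{\max}^2=\max_c\op{\Sigma_c}.
\]
The target is the membership vector $u$, equal to $1$ on $\mathcal C_1$ and $-1$ on $\mathcal C_2$. Estimating $u$ by a maximum cut in a dissimilarity graph is NP-hard in general, so one passes to a semidefinite relaxation \cite{GW}.

\subsection{Estimators and convex relaxation}
Let $E_n$ be the all-ones matrix, $P^\perp=I_n-E_n/n$, and $Y=P^\perp X$. Let $\lambda$ be the average off-diagonal entry of $YY^T$. Zhou \cite{Zhou} proposed
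\begin{align*}
\text{(SDP1)}\quad&\text{maximize }\tr((YY^T-\lambda E_n)Z)&&\text{over } Z\succeq0,\ \diag(Z)=I_n,\\
\text{(BalancedSDP)}\quad&\text{maximize }\tr(YY^TZ)&&\text{over } Z\succeq0,\ \diag(Z)=I_n,\ \tr(E_nZ)=0,
\end{align*}
the second for $n_1=n_2$. Put $w_{\min}=\min_cn_c/n$ and $s^2=(\Delta^2/\sigma^2_{\max})\wedge(np\gamma^2/\sigma_{\max}^4)$. The main result of \cite{Zhou} is that, for sub-gaussian noise, a solution $\hat Z$ satisfies with high probability
\begin{equation}\label{eq:zhou}
\|\hat Z-uu^T\|_1/n^2\le\exp(-c_0s^2w_{\min}^4).
\end{equation}
Here $s^2$ must exceed a large constant. For SDP1 one also needs assumption (A2) of \cite{Zhou}, namely $|V_1-V_2|\le\xi n\Delta^2/3$ with $\xi<w_{\min}^2/16$.

\subsection{Contributions}
We make the following contributions.
(a) Theorem~\ref{thm:main} replaces the bound \eqref{eq:zhou} by the limit of its left side. It needs neither a lower bound on the SNR nor (A2).
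(b) Theorem~\ref{thm:threshold} gives, in high dimensions, the exact SNR at which $\hat Z$ becomes correlated with the labels.
(c) Theorem~\ref{thm:exponent} gives the exponent in \eqref{eq:zhou} with matching upper and lower bounds. For spherical Gaussians, BalancedSDP attains the minimax exponent, and SDP1 attains exactly the fraction $4w_{\min}^2$ of it.
(d) The same theorem identifies the trace gap that SDP1 tolerates. For balanced clusters it is $n\Delta^2/2$.

\noindent{\bf Organization.}
Section~\ref{sec:approach} describes the approach. Section~\ref{sec:theory} states the results, proves Theorem~\ref{thm:main} from its ingredients, and discusses related work. The ingredients are proved in Sections~\ref{sec:lemmas} to~\ref{sec:unique}, and Theorems~\ref{thm:threshold} and~\ref{thm:exponent} in Section~\ref{sec:conseq}. Section~\ref{sec:end} concludes. The Appendix contains the remaining technical proofs.

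\noindent{\bf Notation.}
The Euclidean norm is $|\cdot|$. For matrices, $\op\cdot$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and entrywise $\ell_1$ norms. For random variables or vectors, $\ip{f,f'}=\E f^Tf'$, $\|f\|_q=(\E|f|^q)^{1/q}$, $\|f\|=\|f\|_2$ and $P^\perp f=f-\E f$. The operator $y\mapsto f\ip{f',y}$ is written $f\otimes f'$. Operators act on random vectors coordinatewise. We identify $\R^n$ with the $L^2$ space of the uniform measure on $[n]$, so that there $f\otimes f'=ff'^T/n$. A function of the label is also viewed as a vector in $\R^n$. The standard normal distribution function is $\Phi$. Constants $C,c_0$ may depend on the limiting model parameters, but not on $n$, on $\ve$, or on the rank $k$ below.

\section{Approach and background}\label{sec:approach}
The proof of \eqref{eq:zhou} compares $\hat Z$ with $uu^T$. At a fixed SNR these matrices stay a constant distance apart, so an exact result needs a different reference object.

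\subsection{Roadmap}
Our reference is a semidefinite program on a probability space, in which each block of noise acts through an isometry into Gaussian variables. Random variables built from these isometries in finitely many steps can be reproduced at finite $n$. This gives a lower bound on the optimal value.

A nearly optimal variable of this kind also produces a dual multiplier $D$. At first, $D$ is known to be feasible only against test variables built in the same way. The key step, Lemma~\ref{lem:linear}, removes this restriction. Dual feasibility is a quadratic condition, so any test variable can be replaced by one that is linear in the unexplored noise. A linear test variable can be reached by a contracting iteration. Gaussian comparison then turns $D$ into a certificate at finite $n$. No guess about the form of the optimizer is needed, which is what allows asymmetric populations.

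\subsection{Technical ingredients}
We use the data generative process of \cite{Zhou}.

\begin{definition}[\bf Data generative process]\label{def:data}
Row $i$, with label $c_i\in\{1,2\}$, is $X_i=\mu^{(c_i)}+\Z_i$, where $\Z_i=H_{c_i}W_i$ and $H_cH_c^T=\Sigma_c$. All coordinates of $W_1,\dots,W_n$ are independent, with mean zero, variance one and uniformly bounded sub-gaussian norm. The matrix with rows $\Z_i$ is $\Z$.
\end{definition}

For a vector $W$ with such coordinates and any matrix $L$, the Hanson--Wright inequality \cite{RV} states that
\begin{equation}\label{eq:HW}
\PP\big(\big||LW|^2-\|L\|_F^2\big|>\tau\big)\le2\exp\big(-c_0\min\{\tau^2/\|L^TL\|_F^2,\ \tau/\op L^2\}\big).
\end{equation}
The next lemma is a standard form of Gaussian comparison, cf.~\cite{Gordon,TOH}. Its proof is recalled in Appendix~\ref{app:tech}.

\begin{lemma}[\bf Comparison]\label{lem:gordon}
Let $G\in\R^{n\times q}$ and $g\in\R^n$ be standard Gaussian, and let $\chi$ be an independent chi variable with $q$ degrees of freedom. Let $x(f)\in\R^n$ and $y(f)\in\R$ be continuous functions on a compact set. Then
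\[
\PP\big(\exists f:|G^Tx(f)|^2>y(f)\big)\le2\,\PP\big(\exists f:(\chi|x(f)|+g^Tx(f))^2>y(f)\big).
\]
\end{lemma}

\section{Theory}\label{sec:theory}
\subsection{Main theorems}
Let $n\to\infty$ with $n_c/n\to w_c\in(0,1)$. The noise in the Gram matrix has size
\[
\nu=\sqrt n\,\max_c\|\Sigma_c\|_F+n\sigma_{\max}^2,
\]
and we assume $n\Delta^2/\nu\to\Lambda\in[0,\infty)$. For SDP1 we assume $(V_1-V_2)/\nu\to\delta$, where $\delta\in\R$ is arbitrary. For BalancedSDP we assume $n_1=n_2$, place no condition on the traces, and set $\delta=0$. The noise satisfies one of the next two assumptions.

\noindent{\bf (B1) Gaussian noise in any dimension.}
The $W_i$ are Gaussian. The space $\R^p$ is an orthogonal sum of a fixed number $J$ of subspaces, whose dimensions satisfy $p_j=1$ or $p_j\to\infty$. On the $j$th subspace $\Sigma_c$ acts as $\sigma_{jc}^2I$, and the component of $\theta$ is $\theta_j$. With $\sigma_j=\max_c\sigma_{jc}>0$,
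\[
\sigma_{jc}/\sigma_j\to d_j(c),\qquad \sigma_j^2\sqrt{np_j}/\nu\to\alpha_j,\qquad n\sigma_j^2/\nu\to\omega_j,\qquad n|\theta_j|^2/\nu\to\Lambda_j.
\]
Set $\eta_j=\omega_j$ if $p_j\to\infty$, and $\eta_j=0$ if $p_j=1$.

\noindent{\bf (B2) Sub-gaussian noise in high dimensions.}
The covariances are arbitrary subject to $n\sigma_{\max}^4=o(\max_c\|\Sigma_c\|_F^2)$, and $n\tr(\Sigma_c\Sigma_{c'})/\nu^2\to S_{cc'}$. The $2\times2$ matrix $S$ is positive semidefinite with nonnegative entries. Its Cholesky factorization gives $S_{cc'}=\sum_{j\le J}\alpha_j^2d_j(c)^2d_j(c')^2$ with $J\le2$, $\alpha_j>0$, $d_j\ge0$ and $\max_cd_j(c)=1$. Set $\eta_j=\omega_j=0$ and $\Lambda_j=\Lambda/J$.

The ratios in (B1) and (B2) are bounded, so their limits always exist along subsequences. For uniqueness of the limiting error we use one more condition.

\noindent{\bf (B3)} For some $j$, $\alpha_j>\eta_j$ and $d_j(1)d_j(2)>0$.

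Under (B1) this asks for one subspace with $\lim p_j/n>1$ that carries non-negligible noise in both populations. Under (B2) it says that $S_{12}>0$.

\begin{definition}[\bf The variational problem]
Let $c$ be a random label with law $(w_1,w_2)$, and put $\tu=1_{\{c=1\}}-w_1$. Let $z_j\in\R$ and $g_j\in\R^k$, $j\le J$, be standard Gaussian, independent of each other and of $c$. A \emph{trial} of rank $k$ is any random unit vector $v\in\R^k$ defined jointly with these variables. Put
\[
m=\E v,\qquad t=\E\tu v,\qquad x_j=d_j(c)(v-m),\qquad Q_j=\E x_jx_j^T,
\]
\begin{equation}\label{eq:F}
F(v)=\sum_{j=1}^J\Big\{2\alpha_j\ip{Q_j^{1/2}g_j,x_j}+\eta_j\|\E g_jx_j^T\|_F^2+\big|\sqrt{\Lambda_j}\,t+\sqrt{\omega_j}\,\E z_jx_j\big|^2\Big\}-2\delta\,m^Tt.
\end{equation}
For SDP1 every random vector is called \emph{admissible}. For BalancedSDP only those with mean zero are. Let $F^*$ be the supremum of $F$ over admissible trials of all ranks. For a function $\psi$ of the label, let $I_\psi$ be the smallest interval containing all limit points of $|\E\psi v|^2$ along admissible trials with $F(v)\to F^*$.
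\end{definition}

\begin{theorem}[\bf Exact error]\label{thm:main}
Assume (B1) or (B2). Let $\hat Z$ be a solution of SDP1 or BalancedSDP, and let $\mathrm{OPT}$ be the optimal value. The following limits hold in probability.
\begin{enumerate}
\item[(a)] $(\mathrm{OPT}-n_1V_1-n_2V_2)/(n\nu)\to F^*$.
\item[(b)] For every $\psi$, the distance from $\psi^T\hat Z\psi/n^2$ to $I_\psi$ tends to zero. In particular, so does the distance from $\|\hat Z-uu^T\|_1/n^2$ to $1-I_u$.
\item[(c)] Under (B3) every $I_\psi$ is a single point. Thus, for any admissible trials with $F(v^{(l)})\to F^*$,
\[
\|\hat Z-uu^T\|_1/n^2\ \longrightarrow\ 1-\lim_{l\to\infty}|\E\,uv^{(l)}|^2 .
\]
\end{enumerate}
\end{theorem}

We next solve the variational problem at the two ends of the SNR range. At finite $n$ we take $\tu=1_{\mathcal C_1}-n_1/n$.

\begin{theorem}[\bf Recovery threshold]\label{thm:threshold}
Assume (B2) and $S_{12}>0$. Put
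\[
\rho_c=\Big(\sum_{c'}S_{cc'}w_{c'}\Big)^{1/2},\qquad \kappa_c=\sum_{c'}\frac{S_{cc'}w_{c'}}{\rho_{c'}},\qquad\bar\rho=\sum_cw_c\rho_c,\qquad\tilde\delta=\delta+\rho_1+\kappa_1-\rho_2-\kappa_2.
\]
The limit of $\tu^T\hat Z\tu/n^2$ is positive if and only if $\Lambda>\Lambda_*$, where
\[
\Lambda_*=\frac{\rho_1}{w_1}+\frac{\rho_2}{w_2}-\frac{\tilde\delta^2}{2\bar\rho}\quad\text{for SDP1},\qquad\Lambda_*=2(\rho_1+\rho_2)\quad\text{for BalancedSDP}.
\]
If $\Lambda<\Lambda_*$, then $\|\hat Z-uu^T\|_1/n^2\to1$ in probability.
\end{theorem}

For $\Sigma_1=\Sigma_2=\Sigma$ the threshold is $w_1w_2\sqrt n\,\Delta^2=\|\Sigma\|_F$. For balanced Bernoulli data with variances tending to $1/4$, $V_1=V_2$ and $p/n\to\infty$, it is $np\gamma^2=1$. This is the level singled out by the simulations in \cite{Zhou}.

At high SNR the error is governed by two margins and two variances,
\begin{gather*}
b_1=w_2\big(2w_1w_2\Lambda-(4w_1-1)\delta\big),\qquad b_2=w_1\big(2w_1w_2\Lambda+(4w_2-1)\delta\big),\\
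s_c^2=\lim\frac{4w_1w_2}{\nu^2}\Big(n\tr\big(\Sigma_c(w_2\Sigma_1+w_1\Sigma_2)\big)+w_1w_2n^2\,\theta^T\Sigma_c\theta\Big).
\end{gather*}

\begin{theorem}[\bf Error exponent and trace condition]\label{thm:exponent}
Consider limiting models under (B1) or (B2) with $w_1$ and $\delta/\Lambda$ fixed, $\Lambda\to\infty$, and $s_1+s_2>0$. The other parameters may vary freely. Let $\cE\in1-I_u$ be a limiting error.
\begin{enumerate}
\item[(a)] If $b_1,b_2>0$, then $\cE=\exp(-(1+o(1))\,r^2/2)$, where
\[
r=\min_c\frac{b_c}{s_c}\quad\text{for SDP1},\qquad r=\frac{b_1+b_2}{s_1+s_2}=\frac{\Lambda}{2(s_1+s_2)}\quad\text{for BalancedSDP}.
\]
\item[(b)] If $\min_cb_c<0$, then the error $\cE$ of SDP1 stays bounded away from zero.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks on the exponent.}
For Gaussian noise with $\Sigma_1=\Sigma_2=\sigma^2I$, the minimax misclassification exponent is $r_*^2/2$ \cite{Ndaoud,CY}, where
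\[
r_*=\frac{\Delta^2}{2\sigma\sqrt{\Delta^2+\sigma^2p(1/n_1+1/n_2)}}.
\]
Theorem~\ref{thm:exponent} gives $r=r_*$ for BalancedSDP and $r=2w_{\min}r_*$ for SDP1. The factor $w_{\min}^4$ in \eqref{eq:zhou} should therefore be $w_{\min}^2$ in low dimensions and $w_{\min}^3$ in high dimensions. By the Davis--Kahan argument in \cite{Zhou}, the signs of the top eigenvector of $\hat Z$ misclassify a fraction at most $C\|\hat Z-uu^T\|_1/n^2$. Our lower bounds concern $\hat Z$ itself.

\noindent{\bf Remarks on debiasing.}
For $w_1=w_2$, both margins are positive exactly when $\lim|V_1-V_2|/(n\Delta^2)<1/2$. Every value of $\delta$ occurs under (B2): take $p/n\to\infty$, $\Sigma_2=I$ and $\Sigma_1=(1+\delta\sqrt{n/p})I$. In this example the bias multiplies the exponent by $(1-2|\delta|/\Lambda)^2$, and it destroys consistency when $|\delta|>\Lambda/2$. Zhou conjectured that the bias of SDP1 is of lower order for balanced partitions. The example shows that its effect on the $\ell_1$ error is of leading order.

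\subsection{Construction of a limiting SDP}
We first normalize the objective. Let $\Gamma=\diag(V_{c_1},\dots,V_{c_n})$ and $X^\circ=\tu\theta^T+\Z$. Fix a label function $\psi$, and for $h\in\R$ put
\[
N=(X^\circ X^{\circ T}-\Gamma)/\nu,\qquad A_h=P^\perp NP^\perp-\delta(\tu\otimes1+1\otimes\tu)+h\,\psi\otimes\psi.
\]
Likewise put $F_h(v)=F(v)+h|\E\psi v|^2$, with supremum $F_h^*$ over admissible trials.

\begin{lemma}[\bf Reduction]\label{lem:reduce}
With probability tending to one, $\op N\le C$. Uniformly over feasible $Z$, the objective of either program equals $\tr\Gamma+\nu\tr(A_0Z)+o_P(n\nu)$.
\end{lemma}

\begin{definition}[\bf Representations]
A \emph{representation} is a probability space with separable $L^2$ that carries the following objects.
\begin{itemize}
\item The label $c$, and a closed space $\cG$ of centered jointly Gaussian variables independent of $c$.
\item Orthonormal variables $z_1,\dots,z_J,\varsigma_1,\varsigma_2,\ldots\in\cG$.
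\item Linear isometries $\ell_1,\dots,\ell_J:L^2\to\cG$, whose ranges are orthogonal to each other and to all $z_j$ and $\varsigma_i$.
\end{itemize}
With $\phi_j=\sqrt{\Lambda_j}\,\tu+\sqrt{\omega_j}\,d_jz_j$, define $\cA(v)=\ip{v,\bA v}$, where
\[
\bA=\sum_j\Big\{P^\perp d_j\big(\alpha_j(\ell_j+\ell_j^*)+\eta_j\ell_j\ell_j^*\big)d_jP^\perp+\phi_j\otimes\phi_j\Big\}-\delta(\tu\otimes1+1\otimes\tu)+h\,\psi\otimes\psi .
\]
\end{definition}

Clearly $\op\bA\le C$. The next lemma relates representations to trials.

\begin{lemma}\label{lem:trial}
(i) Every trial $v$ extends to a representation in which $\cA(v)\ge F_h(v)$.

(ii) Let $v$ be a random unit vector in a representation. There are $g_1,\dots,g_J$ that make $v$ a trial, and matrices $0\preceq B_j\preceq I_k$, such that $F_h(v)\ge\cA(v)+\sum_j\alpha_j\|\ell_j^*x_j-B_jx_j\|^2$.
\end{lemma}

A \emph{recursion} is a finite sequence $f_1,\dots,f_T$ in which $f_i$ is a continuous, polynomially bounded function of $c$, the $z_j$, finitely many $\varsigma$'s, and the $\ell_jf_{i'}$ with $i'<i$. Let $\cL$ be the set of variables that occur in recursions. Given a recursion, let $O$ list $c$, the $z_j$, the $\varsigma$'s used, and all $\ell_jf_i$. Let $(e_i)$ be the Gram--Schmidt orthonormalization of $(f_i)$, and put $g_{ji}=\ell_je_i$. The $g_{ji}$ are independent standard Gaussians, and $e_i$ involves only those with index below $i$.

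By induction, the law of $O$ is the same in every representation. So is $\cA(f)$ for $f\in\cL$, because a function of $O$ projects onto the range of $\ell_j$ within the span of the $g_{ji}$. The value of the limiting SDP is
\[
\cV_h=\sup\{\cA(v):\ k\ge1,\ v\in\cL^k\text{ admissible},\ |v|=1\}.
\]

\begin{lemma}[\bf Repair]\label{lem:repair}
Let $0<\ve<1/4$. Let $v$ be admissible with $\||v|-1\|\le\ve$, where either $v\in\cL^k$, or $v:[n]\to\R^k$ with $n\ge1+\ve^{-1/2}$. There is an admissible $v'$ of the same kind, with values in the unit sphere of $\R^{k+2}$, such that $\|v'-(v,0,0)\|\le C\sqrt\ve$.
\end{lemma}

\begin{lemma}[\bf Dual certificate]\label{lem:dual}
For every $\ve>0$ there is $D\in\cL$ with $\E D\le\cV_h+\ve$ such that $\cA(f)\le\E Df^2+\ve\|f\|_4^2$ for all admissible $f\in\cL$.
\end{lemma}

Fix a recursion that contains $D$. Let $g\in\R^J$ be standard Gaussian and independent of $O$. Let $f$ be a scalar variable with an \emph{arbitrary} joint law with $(O,g)$. Put $x_j=d_jP^\perp f$ and $x_j^\perp=x_j-\sum_i\ip{x_j,e_i}e_i$, and define
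\begin{align}
\cA^\sharp(f,g)={}&\sum_{j,i}\big(2\alpha_j\ip{x_j,e_i}\ip{x_j,g_{ji}}+\eta_j\ip{x_j,g_{ji}}^2\big)+\sum_j\ip{\phi_j,f}^2-2\delta\ip{1,f}\ip{\tu,f}+h\ip{\psi,f}^2\nonumber\\
&+\sum_j\big(2\alpha_j\|x_j^\perp\|\ip{x_j,g_j}+\eta_j\ip{x_j,g_j}^2\big).\label{eq:sharp}
\end{align}

\begin{lemma}[\bf Linearization]\label{lem:linear}
Let $D$ be as in Lemma~\ref{lem:dual}. For every such joint law with $f\in L^4$ admissible,
\begin{equation}\label{eq:lin}
\cA^\sharp(f,g)\le\E Df^2+2\ve\|f\|_4^2 .
\end{equation}
Moreover, in every representation, every admissible random vector $f\in L^4$ satisfies
\begin{equation}\label{eq:vec}
\cA(f)\le\E D|f|^2+4\ve\|f\|_4^2 .
\end{equation}
\end{lemma}

Lemma~\ref{lem:trial}(ii) gives $\cV_h\le F_h^*$. Lemma~\ref{lem:trial}(i) and \eqref{eq:vec} give $F_h^*\le\cV_h+5\ve$ for every $\ve$. Hence
\begin{equation}\label{eq:equal}
\cV_h=F_h^*.
\end{equation}

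\begin{proposition}\label{prop:value}
Under (B1) or (B2), for every $h$, $\max_Z\tr(A_hZ)/n\to\cV_h$ in probability. The maximum is over the feasible set of the program.
\end{proposition}

\begin{proposition}\label{prop:unique}
Under (B3), $h\mapsto\cV_h$ is differentiable at $0$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
Part (a) follows from Lemma~\ref{lem:reduce}, Proposition~\ref{prop:value} and \eqref{eq:equal}. The same results give $\tr(A_0\hat Z)/n\to F^*$. Since $\hat Z$ is feasible, for each fixed $h$ we get
\[
h\,\psi^T\hat Z\psi/n^2\le F_h^*-F^*+o_P(1).
\]
So $\psi^T\hat Z\psi/n^2$ approaches the subdifferential at $0$ of the convex function $h\mapsto F_h^*$.

This subdifferential is $I_\psi$. It contains $I_\psi$ by the same inequality for trials. Conversely, take trials with $F_h(v)\ge F_h^*-h^2$ and let $h\to0$ from either side. Then $F(v)\to F^*$ and $h|\E\psi v|^2\ge F_h^*-F^*-h^2$, so both one-sided derivatives are limit points.

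Finally $|\hat Z_{ij}|\le1$ gives $\|\hat Z-uu^T\|_1=n^2-u^T\hat Zu$. This proves (b), and (c) follows from Proposition~\ref{prop:unique}.\qed

\subsection{Related work}
Exponential error bounds with unspecified constants for relaxations of $k$-means are due to Fei and Chen \cite{FC18} and Giraud and Verzelen \cite{GV}. The sharp exponent for symmetric spherical mixtures was found by Ndaoud \cite{Ndaoud}, and hollowed PCA attains it \cite{AFW}. Huang and Gu \cite{HG} treat anisotropic mixtures by a spectral method. For semidefinite programs, sharp exponents were proved by Fei and Chen \cite{FC20} for synchronization and block models. Chen and Yang \cite{CY} recently proved them for the $k$-means relaxation, with spherical Gaussians and unequal cluster sizes. These results identify the logarithm of the error as the SNR diverges. They do not determine the error at a fixed SNR.

The closest work at fixed SNR concerns $\Z_2$ synchronization, where the noise is a homogeneous Wigner matrix. Montanari and Sen \cite{MS} located the threshold for the optimal value. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR} predicted the estimation error by the cavity method. The picture of unit vectors of large rank in Gaussian fields, which underlies \eqref{eq:F}, is theirs. Our setting has Gram matrix noise, a variance profile, centering and bias, and we use no ansatz.

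Several tools are borrowed. Writing Gaussian noise as $\ell+\ell^*$ follows Voiculescu \cite{Voi}. Recursions and their Gaussian conditioning come from approximate message passing \cite{Bolt,BM}. Applying a comparison inequality after such conditioning is an idea of Celentano \cite{Cel}. Obtaining a certificate by appending a column goes back to Burer and Monteiro \cite{BuMo}. Appendix~\ref{app:univ} follows the rank reduction and Lindeberg scheme of \cite{MS}, adapted to Gram matrices.

\section{Proof of Lemmas~\ref{lem:trial}, \ref{lem:dual} and~\ref{lem:linear}}\label{sec:lemmas}
\subsection{Proof of Lemma~\ref{lem:trial}}
(i) Adjoin countably many independent standard Gaussians to the variables of the trial. Split them into $J+1$ infinite families, and let the last one be $(\varsigma_i)$. The map that sends the coordinates of $x_j$ to those of $Q_j^{1/2}g_j$ preserves inner products. Extend it to an isometry $\ell_j$ from $L^2$ onto the closed span of the coordinates of $g_j$ and the $j$th family. Then $\|\ell_j^*x_j\|^2\ge\|\E g_jx_j^T\|_F^2$, and the other terms of $\cA(v)$ and $F_h(v)$ agree.

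(ii) We drop the index $j$. Put $y=\ell^*x$ and $Q'=\E yy^T$. Since $\ell^*$ is a contraction, $Q'\preceq Q$. Let $g$ consist of $k$ orthonormal elements of the range of $\ell$ whose span contains the coordinates of $\ell y$. Then $R=\E gx^T$ satisfies $R^TR=Q'$, so $\|R\|_F^2=\|y\|^2$. After an orthogonal change of $g$, we may assume
\[
\ip{Q^{1/2}g,x}=\tr(RQ^{1/2})=\tr(Q^{1/2}Q'Q^{1/2})^{1/2}.
\]
For $\tau>0$ put $Q_\tau=Q+\tau I$ and $Q'_\tau=Q'+\tau I$. Consider the Gaussian transport matrix
\[
B=Q_\tau^{-1/2}(Q_\tau^{1/2}Q'_\tau Q_\tau^{1/2})^{1/2}Q_\tau^{-1/2}\succ0 .
\]
It satisfies $BQ_\tau B=Q_\tau'\preceq Q_\tau$. Testing this on eigenvectors of $B$ shows $B\preceq I$. Hence
\[
\|y-Bx\|^2\le\ip{y-Bx,B^{-1}(y-Bx)}=\tr(B^{-1}Q')+\tr(BQ)-2\ip{y,x}\le2\tr(BQ_\tau)-2\ip{\ell x,x}.
\]
As $\tau\to0$, $\tr(BQ_\tau)\to\ip{Q^{1/2}g,x}$. Any limit point of $B$ has the required property.\qed

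\subsection{Proof of Lemma~\ref{lem:dual}}
Fix a large $K$ and a small $\ve_0$. Among admissible $v\in\cL^k$ of all ranks, choose one that maximizes
\[
\cA(v)-K\,\E(|v|^2-1)^2
\]
up to $\ve_0$. The supremum is at least $\cV_h\ge-C$, and $\cA(v)\le C\E|v|^2$. So the supremum is finite and $\||v|^2-1\|\le CK^{-1/2}$. Lemma~\ref{lem:repair} then gives $\cA(v)\le\cV_h+CK^{-1/4}$. Set $D=2K(|v|^2-1)$.

Append a coordinate $\sqrt\tau f$ to $v$. Near-optimality gives
\[
\tau\big(\cA(f)-\E Df^2\big)-K\tau^2\E f^4\le\ve_0\quad\text{for all }\tau>0 .
\]
Optimizing over $\tau$ yields $\cA(f)\le\E Df^2+2\sqrt{K\ve_0}\,\|f\|_4^2$.

Next replace $v$ by $\sqrt{1-\tau}\,v$. This gives $\tau(\E D|v|^2-\cA(v))-K\tau^2\E|v|^4\le\ve_0$. With $\tau=\sqrt{\ve_0/K}$, and since $D(|v|^2-1)\ge0$,
\[
\E D\le\E D|v|^2\le\cV_h+CK^{-1/4}+C\sqrt{K\ve_0}.
\]
Take $K$ large and then $\ve_0$ small.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}
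\noindent{\bf Reduction to a linear variable.}
The quantities $\cA^\sharp(f,g)$, $\E Df^2$ and $\E f$ depend on $f$ only through $a_0=\E[f|O]$, $a_j=\E[fg_j|O]$ and $\E[f^2|O]$. Let $\varsigma$ be an auxiliary Gaussian not listed in $O$ and independent of $g$. These conditional moments are unchanged if $f$ is replaced by
\begin{equation}\label{eq:linear}
a_0(O)+\sum_{j=1}^Ja_j(O)g_j+a_*(O)\varsigma,\qquad a_*^2=\operatorname{Var}(f|O)-\sum_{j=1}^Ja_j^2\ge0 .
\end{equation}
This variable is Gaussian given $O$, so its fourth moment is at most $3\E f^4$. It therefore suffices to prove $\cA^\sharp(f,g)\le\E Df^2+\ve\|f\|_4^2$ for admissible $f$ of the form \eqref{eq:linear}. Both sides are continuous in $L^4$. So we may assume that all coefficients are bounded continuous functions, and that $a_*>0$.

\noindent{\bf A contracting recursion.}
Work in any representation. Let $g^{0}$ consist of $J$ further unused auxiliary variables. For $l\ge1$, let $f^l$ be \eqref{eq:linear} with $g=g^{l-1}$, and put
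\[
x_j^l=d_jP^\perp f^l,\qquad g_j^l=\ell_j\big((x_j^l)^\perp\big)/\|(x_j^l)^\perp\| .
\]
Each $g^l$ is standard Gaussian and independent of $(O,\varsigma)$. Hence $(O,g^{l-1},f^l)$ has the law of $(O,g,f)$, and $f^l\in\cL$ is admissible.

The difference $x_j^{l+1}-x_j^l=d_j\sum_ia_i(g_i^l-g_i^{l-1})$ is orthogonal to all functions of $O$. Thus
\[
\|g_j^{l+1}-g_j^l\|^2=\sum_{i=1}^J\frac{\E d_j^2a_i^2}{\|x_j^\perp\|^2}\,\|g_i^l-g_i^{l-1}\|^2,\qquad\text{where}\quad\|x_j^\perp\|^2\ge\sum_{i=1}^J\E d_j^2a_i^2+\E d_j^2a_*^2 .
\]
The weights on the right sum to less than one. So $g^l$ converges to some $g^\infty$, and $f^l$ converges in $L^4$ to the variable $f^\infty$ given by \eqref{eq:linear} with $g=g^\infty$. In the limit, $\ell_j(x_j^\infty)^\perp=\|x_j^\perp\|g_j^\infty$. Together with Bessel's inequality, this gives $\cA(f^\infty)\ge\cA^\sharp(f^\infty,g^\infty)=\cA^\sharp(f,g)$. Apply Lemma~\ref{lem:dual} to $f^l$ and let $l\to\infty$ to obtain \eqref{eq:lin}.

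\noindent{\bf Proof of \eqref{eq:vec}.}
First let $f$ be scalar. Let $\cG_j$ be the orthogonal complement of the $g_{ji}$ in the range of $\ell_j$. Choose a unit element $g_j\in\cG_j$ that maximizes $\ip{x_j,g_j}$. Then $g$ is standard Gaussian and independent of $O$. Since $\ell_jx_j^\perp\in\cG_j$, we have $\cA(f)\le\cA^\sharp(f,g)$, and \eqref{eq:lin} applies. For vector $f$, apply this to $a^Tf$ and average over a standard Gaussian $a$. The average of $\|a^Tf\|_4^2$ is at most $\sqrt3\|f\|_4^2$.\qed

\section{Proof of Proposition~\ref{prop:value} under (B1)}\label{sec:value}
In this section $\delta$ may be any real number. Rotate each subspace so that $\theta_j$ lies along its first axis. Then
\[
\nu N=\sum_j\Big\{(|\theta_j|\tu+\sigma_jd_jz_j)(|\theta_j|\tu+\sigma_jd_jz_j)^T+\sigma_j^2\,d_j(G_jG_j^T-p_jI)d_j\Big\}.
\]
Here $z_j\in\R^n$ and $G_j\in\R^{n\times(p_j-1)}$ are independent standard Gaussian, and $d_j$ stands for $\diag(\sigma_{jc_i}/\sigma_j)$. The first term divided by $\nu$ is $\phi_j\otimes\phi_j+o_P(1)$ in operator norm. When $p_j=1$, the second term divided by $\nu$ is $o(1)$, and $\alpha_j=\eta_j=0$. Below we consider the indices with $p_j\to\infty$.

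\noindent{\bf Realizing a recursion.}
Fix a recursion with basis $e_1,\dots,e_T$. Draw $n$ independent copies of $O$, the $i$th conditioned on the label $c_i$. Every function of $O$ becomes a vector in $\R^n$, denoted by the same letter. Inner products of these vectors converge by the law of large numbers. Let $\bar e_1,\dots,\bar e_T$ be the Euclidean orthonormalization of $e_1,\dots,e_T$, completed arbitrarily at any degenerate step. Let $\Pi_i$ project onto the complement of $\bar e_1,\dots,\bar e_i$. We may realize the noise as
\begin{equation}\label{eq:bartlett}
G_jG_j^T=\sum_{i=1}^T(\chi_{ji}\bar e_i+\Pi_ig_{ji})(\chi_{ji}\bar e_i+\Pi_ig_{ji})^T+\Pi_T\tilde G_j\tilde G_j^T\Pi_T .
\end{equation}
Here $\chi_{ji}$ is a chi variable with $p_j-i$ degrees of freedom, and $\tilde G_j$ is standard Gaussian with $p_j-1-T$ columns. They are independent of each other and of the copies of $O$.

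This is Bartlett's decomposition in an adapted basis. At step $i$, rotate the columns of the remaining Gaussian matrix so that its row in direction $\bar e_i$ becomes $(\chi_{ji},0,\dots,0)$. The rows orthogonal to $\bar e_i$ remain standard Gaussian and independent of $\chi_{ji}$. The step is valid because $\bar e_i$ depends only on the $z_j$, the $\varsigma$'s, and the $g_{ji'}$ with $i'<i$.

We have $\chi_{ji}^2=p_j+O_P(\sqrt{p_j})$, $|\bar e_i-e_i/\sqrt n|=o_P(1)$ and $\|\Pi_ig_{ji}-g_{ji}\|=o_P(1)$. So, uniformly over $\|f\|\le1$, the form $\ip{f,A_hf}$ equals the first line of \eqref{eq:sharp}, computed with empirical inner products, plus
\begin{equation}\label{eq:rest}
\sum_j\frac{\sigma_j^2}{n\nu}\Big(|\tilde G_j^T\Pi_Tx_j|^2-p_j|\Pi_Tx_j|^2\Big)+o_P(1).
\end{equation}

\noindent{\bf Lower bound.}
Let $v\in\cL^k$ be admissible with $|v|=1$. Take a recursion that contains the coordinates of $v$ and of all $d_jP^\perp v$. The $n$ copies of $v$ form a matrix $U$ with unit rows. For its columns \eqref{eq:rest} is $o_P(1)$, so $\tr(A_hUU^T)/n\to\cA(v)$. For BalancedSDP, center the columns and apply Lemma~\ref{lem:repair}. Since $\op{A_h}\le C$ with probability tending to one, this changes the value by $o_P(1)$. Hence the maximum is at least $\cV_h-o_P(1)$.

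\noindent{\bf Upper bound.}
Take $D$ from Lemma~\ref{lem:dual} and a recursion that contains it. We claim that, with probability tending to one,
\begin{equation}\label{eq:finite}
\ip{f,A_hf}\le\ip{f,Df}+3\ve\|f\|_4^2\quad\text{for all admissible }f\in\R^n .
\end{equation}
By homogeneity it suffices to bound the supremum of $\ip{f,A_hf}-\ip{f,Df}$ over admissible $f$ with $\|f\|_4\le1$. Apply Lemma~\ref{lem:gordon} to one $\tilde G_j$ at a time, conditionally on everything else. At the cost of a factor $2^J$ in probability, $|\tilde G_j^T\Pi_Tx_j|$ is replaced by $\chi_j|\Pi_Tx_j|+g_j^T\Pi_Tx_j$, with new independent $\chi_j$ and $g_j\in\R^n$. Expanding the square turns \eqref{eq:rest} into the second line of \eqref{eq:sharp}, up to a uniform $o_P(1)$.

It remains to show that the supremum of the empirical version of $\cA^\sharp(f,g)-\E Df^2$ is at most $2\ve+o_P(1)$. Realize the copies of $(O,g)$ from two infinite i.i.d.\ sequences, one for each label. Almost surely their empirical law converges, with all moments. On that event take maximizers $f$, and any subsequence along which the empirical law of $(O,g,f)$ converges weakly. The limit is admissible and has $\E f^4\le1$. Every integrand is at most quadratic in $f$, with coefficients of polynomial growth in $(O,g)$, and so is uniformly integrable. By \eqref{eq:lin}, the limiting value is at most $2\ve$. The empirical laws are tight, so \eqref{eq:finite} follows.

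Now let $Z$ be feasible, and average \eqref{eq:finite} over $f\sim N(0,Z)$. This $f$ is admissible, and the mean of $\|f\|_4^4$ is $3$. Therefore
\[
\tr(A_hZ)/n\le\frac1n\sum_iD_i+3\sqrt3\,\ve\le\cV_h+7\ve+o_P(1).
\]
This proves the proposition under (B1). The case (B2) is in Appendix~\ref{app:univ}.\qed

\section{Proof of Proposition~\ref{prop:unique}}\label{sec:unique}
Set $h=0$ and $\cV=\cV_0$. As in Section~\ref{sec:mainproof}, the one-sided derivatives are limits of $|\E\psi v|^2$ along admissible unit $v\in\cL^k$ with $\cA(v)\to\cV$. Let $v,v'$ be two such vectors, with values at least $\cV-\ve$, in a common representation. Put
\[
\mathcal K=\sum_lv_l\otimes v_l-\sum_lv'_l\otimes v'_l,\qquad\text{so that}\quad\ip{y,\mathcal Ky}=|\E yv|^2-|\E yv'|^2.
\]
It suffices to show that $\op{\mathcal K}\to0$ as $\ve\to0$. Take $D$ from Lemma~\ref{lem:dual}, and write $q(f)=\E D|f|^2-\cA(f)$. Then $q(v),q(v')\le2\ve$. By \eqref{eq:vec}, $q(f)\ge-4\ve\|f\|_4^2$ for admissible $f$.

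\noindent{\bf Step 1: stationarity.}
Let $\varsigma$ be an auxiliary variable not used by $D$. The variable $f=1_{\{D<0\}}\operatorname{sign}(\varsigma)$ has $\cA(f)=0$. So $\E D_-\le4\ve$, and $\E|D|\le C$. For admissible $f$ with $|f|\le2$, expanding $q(v\pm\sqrt\ve f)\ge-C\ve$ now gives $|\ip{Dv-\bA v,f}|\le C\sqrt\ve$. Hence
\begin{equation}\label{eq:stat}
\E|Dv-\bA v-a|\le C\sqrt\ve ,
\end{equation}
where $a=0$ for SDP1 and $a=\E(Dv-\bA v)$ for BalancedSDP. In both cases $|a|\le C$.

\noindent{\bf Step 2: the Gaussian part of $\bA v$.}
By Lemma~\ref{lem:trial}(ii) and \eqref{eq:equal}, $\sum_j\alpha_j\|\ell_j^*x_j-B_jx_j\|^2\le\ve$. Also $|B_jx_j|\le2$ pointwise. So $\bA v$ is the sum of a vector bounded pointwise by $C$, a vector of $L^2$ norm at most $C\sqrt\ve$, and
\[
\zeta_c=\sum_jd_j(c)\Big(\ell_j(\alpha_j+\eta_j\ell_j^*)x_j+\sqrt{\omega_j}\,z_j\,\E\phi_jv\Big).
\]
Since $|Dv|=|D|$, \eqref{eq:stat} gives $\E(\,||D|-|\zeta_c||-C)_+\le C\sqrt\ve$. The same holds for the vector $\zeta_c'$ built from $v'$. The coordinates of $\zeta_1$ and $\zeta_1'$ lie in $\cG$, which is independent of the label. Restricting to the event $c=1$ gives
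\begin{equation}\label{eq:norms}
\E\big(\,\big||\zeta_1|-|\zeta_1'|\big|-C\big)_+\le C\sqrt\ve .
\end{equation}

\noindent{\bf Step 3: Gaussian tails.}
Let $g\in\cG$ have norm one, and put $\tau=\big||\E g\zeta_1|-|\E g\zeta_1'|\big|$. The remainders $\zeta_1-g\E g\zeta_1$ and $\zeta_1'-g\E g\zeta_1'$ are independent of $g$ and have $L^2$ norm at most $C$. By Jensen's inequality given $g$, \eqref{eq:norms} implies $\E(\tau|g|-C)_+\le C\sqrt\ve$. As $g$ is unbounded, $\tau\to0$ uniformly in $g$.

Let $j$ be the index in (B3). The operator $\alpha_j+\eta_j\ell_j$ is invertible on $L^2$, and $d_j$ is bounded below. For $y$ with mean zero and norm one, we can thus solve $d_j(1)\,d_j\,(\alpha_j+\eta_j\ell_j)f=y$ with $\|f\|\le C$. Then $\E[(\ell_jf)\zeta_1]=\E yv$ and $\E[(\ell_jf)\zeta_1']=\E yv'$. Therefore $\op{P^\perp\mathcal KP^\perp}\to0$. For BalancedSDP we have $\mathcal K=P^\perp\mathcal KP^\perp$, and the proof is complete.

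\noindent{\bf Step 4: the constant direction for SDP1.}
Suppose $\op{\mathcal K}$ stays away from zero along a sequence $\ve\to0$. Put $y=P^\perp\mathcal K1$, and pass to a subsequence along which $\|y\|$ converges. If the limit is positive, use $\mathcal Ky=\|y\|^2\,1+o(1)$. Otherwise $\mathcal K1=\ip{1,\mathcal K1}1+o(1)$, with a coefficient that stays away from zero. In both cases there are bounded deterministic vectors $a,a'$ such that $f=a^Tv+a'^Tv'$ satisfies $\|f-1\|\to0$.

Rotate $v$ so that $a$ lies along the first axis. The other coordinates contribute at least $-4\ve$ to $q(v)$, so $q(a^Tv)\le C\ve$. Likewise $q(a'^Tv')\le C\ve$. The parallelogram identity then gives $q(f)\le C\ve$. Hence
\[
\E Df^2\le\cA(f)+C\ve\to\cA(1)=0.
\]
On the other hand $\|fv-v\|=\|f-1\|\to0$, and \eqref{eq:vec} gives
\[
\E Df^2=\E D|fv|^2\ge\cA(fv)-C\ve\to\cV .
\]
But the rank one trial $\operatorname{sign}(g_j)$ shows that $\cV=F^*>0$. This is a contradiction.\qed

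\section{Proof of Theorems~\ref{thm:threshold} and~\ref{thm:exponent}}\label{sec:conseq}
Write $\E_c$ for the expectation given the label, and $m_c=\E_cv$. Then $m_1=m+t/w_1$ and $m_2=m-t/w_2$. Expanding \eqref{eq:F} gives
\begin{equation}\label{eq:split}
F(v)=\Sig(v)+2\ip{\xi,v}+\sum_j\big(\eta_j\|\E g_jx_j^T\|_F^2+\omega_j|\E z_jx_j|^2\big),
\end{equation}
where
\[
\Sig(v)=\Lambda|t|^2-2\delta\,m^Tt,\qquad\xi=\sum_jd_j\big(\alpha_jQ_j^{1/2}g_j+\sqrt{\Lambda_j\omega_j}\,z_jt\big).
\]
Given the label, $\xi$ is a centered Gaussian vector. Its covariance depends only on the law of $(c,v)$. Any coupling of $v$ with such a $\xi$ comes from a trial: draw the $g_j$ and $z_j$ from their conditional law given $(c,\xi)$.

\subsection{Proof of Theorem~\ref{thm:threshold}}
The last sum in \eqref{eq:split} vanishes, and $\E_c\xi\xi^T=\sum_{c'}S_{cc'}w_{c'}\E_{c'}(v-m)(v-m)^T$. Also $\sum_cw_c\kappa_c=\bar\rho$. We have
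\begin{align*}
2\ip{\xi,v}=2\sum_cw_c\E_c\xi^T(v-m_c)&\le\sum_cw_c\big(\rho_c\E_c|v-m_c|^2+\E_c|\xi|^2/\rho_c\big)\\
&=\sum_cw_c\big(\rho_c(1-|m_c|^2)+\kappa_c(1-2m_c^Tm+|m|^2)\big).
\end{align*}
Substituting for $m_1$ and $m_2$ gives
\begin{equation}\label{eq:M}
F(v)\le2\bar\rho-M(m,t),\qquad M(m,t)=2\bar\rho|m|^2+2\tilde\delta\,m^Tt+\Big(\frac{\rho_1}{w_1}+\frac{\rho_2}{w_2}-\Lambda\Big)|t|^2 .
\end{equation}
The minimum of $M$ over $m$ for SDP1, or its value at $m=0$ for BalancedSDP, is $(\Lambda_*-\Lambda)|t|^2$.

For a lower bound, fix scalars $m,t$, with $m=0$ for BalancedSDP, and define $m_c$ from them. Let $g\in\R$ and $G\in\R^k$ be independent standard Gaussians. Let $a$ be $\tau(m_c+Lg)$ truncated to $[-1,1]$. Then $v=(a,\sqrt{1-a^2}\,G/|G|)$ is admissible. The covariance of $\xi$ is block diagonal. Couple its two blocks as nonnegative multiples of $g$ and $G$.

As $k\to\infty$, the second block contributes to $2\ip{\xi,v}$ the amount
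\[
2\sum_cw_c\,\E_c\sqrt{1-a^2}\,\Big(\sum_{c'}S_{cc'}w_{c'}(1-\E_{c'}a^2)\Big)^{1/2}
=2\bar\rho-\tau^2\sum_cw_c(\rho_c+\kappa_c)(m_c^2+L^2)+o(\tau^2).
\]
Up to $o(\tau^2)$, the first block contributes
\[
2\tau^2L\sum_cw_c\Big(\rho_c^2L^2+\sum_{c'}S_{cc'}w_{c'}(m_{c'}-m)^2\Big)^{1/2}
=\tau^2\Big(2\bar\rho L^2+\sum_cw_c\kappa_c(m_c-m)^2+O(L^{-2})\Big).
\]
Adding $\Sig(v)$ gives $F^*\ge2\bar\rho-\tau^2(M(m,t)+O(L^{-2}))+o(\tau^2)$ as $\tau\to0$. Thus $F^*\ge2\bar\rho$, and the inequality is strict when $\Lambda>\Lambda_*$.

If $\Lambda>\Lambda_*$, then \eqref{eq:M} keeps $t$ away from zero along maximizing sequences. If $\Lambda<\Lambda_*$, it forces $m,t\to0$. If $\Lambda=\Lambda_*$, take $\psi=\tu$. The same two bounds give $F_h^*=2\bar\rho$ for $h\le0$, so $0\in I_{\tu}$. Theorem~\ref{thm:main} completes the proof in all three cases.\qed

\subsection{Proof of Theorem~\ref{thm:exponent}}
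Here constants depend only on $w_1$ and $\delta/\Lambda$. The definition of $\nu$ gives $\sum_j\alpha_j^2\le2$ and $\eta_j,\omega_j\le1$. For $v=u$, the conditional variance of $\xi$ is $s_c^2\le C\Lambda$. In particular $r\to\infty$ in case (a).

Given a trial, let $e$ be a unit vector with $t=|t|e$. Put $\ve_c=1-u(c)\,e^Tm_c\ge0$ and $\ve=\ve_1+\ve_2=2-|m_1-m_2|$. Now $1-|\E uv|$ is the minimum of $\sum_cw_c(1-u(c)\,a^Tm_c)$ over unit vectors $a$, and $\ve$ is the minimum of the same sum without weights. So $\ve$ and $1-|\E uv|^2$ agree up to constant factors, and it suffices to estimate $\ve$. A direct expansion gives
\begin{equation}\label{eq:sig}
\Sig(v)=\sum_cw_cb_c(1-\ve_c)^2-\tfrac14(w_1b_1+w_2b_2)(\ve_1-\ve_2)^2 .
\end{equation}
By Bessel's inequality, the last sum in \eqref{eq:split} lies between $0$ and $\|v-ue\|^2\le C\ve$. Hence $|F-\Sig|\le C\sqrt\Lambda$. Also $F(u)=\Sig(u)$.

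\noindent{\bf Proof of (b).}
Suppose $b_c<0$. Flip the sign of $u$ independently with a small fixed probability on $\mathcal C_c$. By \eqref{eq:sig}, this gives $F^*\ge F(u)+c_0\Lambda$. Every trial has $F(v)\le F(u)+C\Lambda\ve+C\sqrt\Lambda$. So $\ve$ is bounded below along maximizing sequences.

\noindent{\bf Upper bound in (a).}
The components of $\xi$ and $v$ orthogonal to $e$ both have $L^2$ norm at most $C\sqrt\ve$. They contribute at most $C\ve$ to $\ip{\xi,v}$. Next, $|t|\le2w_1w_2$. Moreover $(e^TQ_je)^{1/2}$ is within $C\sqrt\ve$ of its value at $v=ue$, and that value is at least $c_0$. So $e^T\xi$ has conditional standard deviation at most $(1+C\sqrt\ve)s_c$.

For a standard Gaussian $g$ and $0\le y\le2$, we have $\E gy\le\E y\,\sqrt{2\log(2/\E y)}$. This follows from Jensen's inequality for $\exp(\tau g)$ under the law with density $y/\E y$. We apply it with $y=1-u\,e^Tv$ on each cluster.

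Let $(\ve_1,\ve_2)$ now be a limit point along a maximizing sequence. By \eqref{eq:sig}, $\ve\le2$ and $|F-\Sig|\le C\sqrt\Lambda$, we have $\ve\to0$ as $\Lambda\to\infty$. Since $b_c\ge c_0\Lambda$, the estimates above give
\begin{equation}\label{eq:gain}
0\le F^*-F(u)\le2\sum_cw_c\ve_c\Big((1+o(1))\,s_c\sqrt{2\log(2/\ve_c)}-(1-o(1))\,b_c\Big).
\end{equation}
For BalancedSDP we have $\ve_1=\ve_2$, and $\ve\le\exp(-(1-o(1))r^2/2)$ follows at once. For SDP1, fix a small $\tau>0$ and put $\ve_0=2\exp(-(1-\tau)^2r^2/2)$. The term with index $c$ is at most $-c_0\tau\Lambda\ve_c$ if $\ve_c\ge\ve_0$, and at most $C\Lambda\ve_0$ otherwise. Hence $\ve\le C\ve_0/\tau$.

\noindent{\bf Lower bound in (a).}
Put $\pi=\Phi(-(1+\tau)r)$. Consider the rank one trial that flips $u$ on the event $\{g>(1+\tau)r\}$, with $\xi$ coupled as a nonnegative multiple of $-ug$. For SDP1 we flip only on the cluster that attains the minimum in $r$. For BalancedSDP we flip on both, which keeps the trial admissible. The conditional standard deviation of $\xi$ is $(1+O(\sqrt\pi))s_c$. Using $\E[g;g>y]\ge y\Phi(-y)$ and \eqref{eq:sig}, and summing over the flipped clusters,
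\[
F^*-F(u)\ge4\pi\sum_cw_c\big((1+\tau-o(1))\,rs_c-b_c\big)-C\Lambda\pi^2\ge c_0\tau\Lambda\pi .
\]
The right side of \eqref{eq:gain} is at most $C\sqrt\Lambda\,\ve\sqrt{\log(4/\ve)}$. So $\ve\sqrt{\log(4/\ve)}\ge\pi$ for large $\Lambda$. Letting $\tau\to0$ in both bounds proves (a).\qed

\section{Conclusion}\label{sec:end}
One variational problem describes the error of both MAXCUT-based programs, from the recovery threshold to the regime of exponential decay. It quantifies the effect of unequal sizes, covariances and traces. Unlike \eqref{eq:zhou}, our results are asymptotic, and Theorem~\ref{thm:exponent} lets $n$ grow before the SNR does. When the effective rank is $O(n)$, we have treated only the Gaussian models in (B1). We also leave open whether $I_\psi$ is a single point without (B3).

\appendix
\section{Proof of Lemmas~\ref{lem:gordon}, \ref{lem:reduce} and~\ref{lem:repair}}\label{app:tech}
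\begin{proof}[Proof of Lemma~\ref{lem:gordon}]
Let $g_0\in\R$ and $g'\in\R^q$ be further independent standard Gaussians, and let $a$ range over unit vectors in $\R^q$. The processes $x^TGa+g_0|x|$ and $|x|\,g'^Ta+g^Tx$ have equal variances. The covariance of the first exceeds that of the second by $(|x||x'|-x^Tx')(1-a^Ta')\ge0$. By Slepian's inequality, the second is at least as likely as the first to exceed the threshold $\operatorname{sign}(y)|y|^{1/2}$ somewhere. Conclude using $\PP(g_0\ge0)=1/2$ and $\chi=|g'|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
For a unit vector $a\in\R^n$, we have $\Z^Ta=LW$ with $LL^T=\sum_ia_i^2\Sigma_{c_i}$. By \eqref{eq:HW} and a $1/4$-net of size $9^n$, $\op{\Z\Z^T-\Gamma}\le C\nu$ with probability tending to one. Similarly
\begin{equation}\label{eq:cross}
\op{\tu(\Z\theta)^T}/\nu\le Cn\Delta\sigma_{\max}/\nu\le C(n\sigma_{\max}^2/\nu)^{1/2}.
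\end{equation}
So $\op N\le C$, and Chebyshev's inequality gives $\tr N=O_P(1)$.

Now $YY^T=\nu P^\perp NP^\perp+P^\perp\Gamma P^\perp$. For BalancedSDP we have $Z=P^\perp ZP^\perp$, and the claim follows. For SDP1, put $\bar V=\tr\Gamma/n$. Since the rows of $Y$ sum to zero, $-n\lambda=\tr(YY^T)/(n-1)=\bar V+o_P(\nu)$. Finally, $\Gamma=\bar VI+(V_1-V_2)\diag(\tu)$ gives
\[
P^\perp\Gamma P^\perp+\bar VE_n/n=\Gamma-(V_1-V_2)(\tu\otimes1+1\otimes\tu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repair}]
Divide $v$ by $\max(1,|v|)$. For BalancedSDP, subtract the mean, whose norm is at most $\ve$. Then multiply by $1-2\ve$. The result $\bar v$ is admissible, with $|\bar v|\le1-\ve$ and $\|\bar v-v\|\le C\ve$. So $\varrho=(1-|\bar v|^2)^{1/2}$ lies in $[\sqrt\ve,1]$, and $\E\varrho^2\le C\ve$. Append a planar vector of length $\varrho$ and mean zero. In $\cL$, take its angle to be $2\pi\Phi(\varsigma)$ for an unused $\varsigma$. On $[n]$, take the sides of a closed polygon with lengths $\varrho_i$. One exists because $(n-1)\sqrt\ve\ge1$.
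\end{proof}

\section{Proof of Proposition~\ref{prop:value} under (B2)}\label{app:univ}
Here $\epsilon_n=n\sigma_{\max}^2/\nu\to0$. Let $\Xi$ be the off-diagonal part of $\Z\Z^T/\nu$. By \eqref{eq:cross}, and by \eqref{eq:HW} for the diagonal, $A_h=P^\perp\Xi P^\perp+R+o_P(1)$ in operator norm. The matrix $R$ is deterministic and depends only on the labels, $\Lambda$, $\delta$, $h$ and $\psi$.

Let $\Xi'$ be symmetric with zero diagonal and independent $N(0,S_{c_ic_j}/n)$ entries above it. We show that replacing $\Xi$ by $\Xi'$ does not change the limiting law of the normalized maximum. This suffices. Indeed, the Gaussian model with $p_j=n^2$ and $\sigma_{jc}^2=\alpha_jd_j(c)^2$ satisfies both (B1) and (B2) with the given parameters, and Section~\ref{sec:value} applies to it.

\noindent{\bf Smoothing.}
Let $Z=UU^T$ be feasible, let $A$ be symmetric, and put $U'=UG/\sqrt k$ with $G$ standard Gaussian with $k$ columns. Then $U'$ is admissible, and its squared row norms have mean $1$ and variance $2/k$. Also $\tr(AU'U'^T)$ has mean $\tr(AZ)$ and variance at most $2n^2\op A^2/k$. Apply Lemma~\ref{lem:repair}, and take a net of the feasible matrices of rank at most $k+2$. For every $\ve$ this gives a deterministic feasible set $\mathcal N$ with $\log|\mathcal N|\le C_\ve n$, on which the maximum of $\tr(AZ)/n$ is reached up to $\ve\op A$ for every $A$.

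Both $\op\Xi$ and $\op{\Xi'}$ are bounded in probability. It is therefore enough to compare, for fixed $\ve$ and $\beta$, the laws of $\Psi/n$, where
\[
\Psi(\Xi)=\beta^{-1}\log\sum_{Z\in\mathcal N}\exp\big(\beta\tr((P^\perp\Xi P^\perp+R)Z)\big).
\]

\noindent{\bf One row.}
Replace $y=\sqrt n\,(\Xi_{ij})_{j<i}$ by its Gaussian counterpart $y'$, for $i=n,n-1,\dots,2$ in turn. At step $i$, the vector $W_i$ enters only through $y=MW_i$, where $M$ has rows $\sqrt n\,\Z_j^TH_{c_i}/\nu$, $j<i$. Let $M_l$ be the $l$th column of $M$. Uniformly in $i$,
\begin{equation}\label{eq:Mbounds}
\E\op{MM^T-\operatorname{Cov}(y')}^2\to0,\qquad\E\max_l|M_l|^4\to0 .
\end{equation}
For the first limit, $\E MM^T$ is diagonal with entries tending to $S_{c_ic_j}$. For a unit vector $a$, we have $M^Ta=LW$ with $\op L^2\le\epsilon_n^2/n$ and $\|L\|_F\le1$. Now use \eqref{eq:HW} and a net. For the second, $|M_l|^2$ is a sum of fewer than $n$ independent squared sub-gaussian variables. Each has mean at most $a_l/n$, where $a_l=n^2\nu^{-2}\max_c(H_{c_i}^T\Sigma_cH_{c_i})_{ll}$. We have $a_l\le\epsilon_n^2$ and $\sum_la_l\le2n$. Hence $\E\max_l|M_l|^4\le2\epsilon_n^4+C\sum_la_l^2/n\le C\epsilon_n^2$.

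Condition on everything except $W_i$ and $y'$. As a function of $y$, $\Psi$ is $\beta^{-1}$ times the logarithm of a positive combination of terms $\exp(\beta y^Tz)$ with $|z|\le8$. Write $[\cdot]_y$ for the associated Gibbs average over $z$. The Hessian of $\Psi$ is positive semidefinite with trace at most $64\beta$. Convexity gives $\Psi(y)-\Psi(0)\ge y^T\nabla\Psi(0)$, and sub-gaussianity gives $\E e^{\beta(\Psi(y)-\Psi(0))}\le e^{C\beta^2\op M^2}$. Therefore
\begin{equation}\label{eq:crude}
\|\Psi(y)-\Psi(0)\|+\|\Psi(y')-\Psi(0)\|\le C_\beta(1+\op M^2).
\end{equation}

\noindent{\bf Interpolation.}
Suppose $\max_l|M_l|\le1$. Put $y_\tau=\sqrt\tau\,y+\sqrt{1-\tau}\,y'$, and let $\partial_l$ be the derivative along $M_l$. Then $|\partial_l^3\Psi|\le C\beta^2|M_l|\,[(M_l^Tz)^2]$. Moving the coordinate $W_{il}$ towards zero changes the Gibbs weights by a factor of at most $e^{16\beta|W_{il}|}$ in either direction. Expand around $W_{il}=0$, and use the independence and sub-gaussianity of $W_{il}$. This gives
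\[
\big|\E W_{il}\,\partial_l\Psi(y_\tau)-\sqrt\tau\,\E\partial_l^2\Psi(y_\tau)\big|\le C_\beta\,\tau|M_l|\,\E[(M_l^Tz)^2]_{y_\tau}.
\]
By Gaussian integration by parts,
\[
\frac{d}{d\tau}\E\Psi(y_\tau)=\frac1{2\sqrt\tau}\sum_l\E W_{il}\,\partial_l\Psi(y_\tau)-\frac12\E\tr\big(\nabla^2\Psi(y_\tau)\operatorname{Cov}(y')\big).
\]
Since $\sum_l(M_l^Tz)^2\le64\op M^2$, integrating over $\tau$ yields
\[
|\E\Psi(y)-\E\Psi(y')|\le C_\beta\Big(\max_l|M_l|\,(1+\op M^2)+\op{MM^T-\operatorname{Cov}(y')}\Big).
\]
By \eqref{eq:crude}, this also holds when $\max_l|M_l|>1$. By \eqref{eq:Mbounds}, the right side has expectation $o(1)$.

Finally, let $\varphi$ have two bounded derivatives, and expand $\varphi(\Psi/n)$ around $\Psi(0)/n$. The last bound and \eqref{eq:crude} show that each replacement changes $\E\varphi(\Psi/n)$ by $o(1/n)$, uniformly in $i$. Summing over $i$ completes the proof.\qed

\end{document}
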